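# Fourier Phase Retrieval under Generative Priors via Non-Lipschitz Concentration for Deterministic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal in the range of a random ReLU network with $k$-dimensional input from the magnitudes of its linear measurements. Existing convergence guarantees for this problem need a Gaussian measurement matrix. We prove that the matrix need not be random at all. For every fixed real or complex matrix whose stable rank is large enough and which does not amplify constant signals, randomly initialized subgradient descent on the amplitude objective converges linearly to the signal, up to the noise level. In particular, at fixed depth, the magnitudes of any $O(k\log(eN/k))$ Fourier coefficients at nonzero frequencies suffice, where $N$ is the largest hidden width. No masks are used, the frequencies may be the lowest ones, the count does not depend on the length of the signal, and the dependence on depth is polynomial. The main tool is a concentration inequality for a fixed matrix acting on a discontinuous family of random vectors.

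## 1 Introduction

Let $G:\mathbb R^k\to\mathbb R^n$ be a known generative network. We wish to find a latent code $x_*$, and hence the signal $G(x_*)$, from

$$y:=|AG(x_*)|+\eta,$$

where $A\in\mathbb C^{m\times n}$, the modulus is taken entrywise, and $\eta\in\mathbb R^m$ is arbitrary noise. In diffraction imaging, the rows of $A$ are rows of a Fourier matrix. We study the amplitude objective

$$\min_{x\in\mathbb R^k} f(x):=\frac12\big\||AG(x)|-y\big\|^2. \tag{1}$$

Hand, Leong and Voroninski [12, 13] showed that (1) can be solved efficiently when $G$ is an expansive random network and $A$ is real Gaussian. They need a number of measurements linear in $k$, up to factors depending on the depth and on the logarithms of the widths. Their proof rests on a uniform matrix concentration inequality for a discontinuous operator, the Measurement Distribution Condition. They later isolated this technique in [14], where it yields local convergence of amplitude flow, and they left convergence from a generic initial point as a future direction. Other analyses of phase retrieval under generative priors [1, 20] also assume Gaussian measurements, although the approach has been tested on physical measurement models [22].

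Much less is known for Fourier magnitudes. Efficient algorithms are available when random masks are placed in the optical path [4, 17]. Without masks, the algorithm of [18] recovers most signals of sparsity up to about the square root of the number of measurements. For generative priors, Bendory, Dym, Edidin and Suresh [2] proved that the full Fourier magnitude determines the signal when the prior is generic. That result concerns uniqueness and gives no algorithm. Fourier and other dependent measurements have been analyzed under generative priors in the linear problem, where the phases are observed [3, 21], and there the measurement matrix is still random.

In this paper, we solve (1) for deterministic $A$. We use the usual Gaussian model of the generator. Let $d\ge2$ and

$$H(x):=\operatorname{relu}(W_{d-1}\cdots\operatorname{relu}(W_1x)),\qquad G(x):=\operatorname{relu}(WH(x)).$$

Here $n_0=k$, the matrix $W_i\in\mathbb R^{n_i\times n_{i-1}}$ has $\mathcal N(0,2/n_i)$ entries with $n_i\ge k$, and $W\in\mathbb R^{n\times n_{d-1}}$ has $\mathcal N(0,1)$ entries. All entries are independent. By homogeneity, the variances only fix a scale. Let $N:=\max_{1\le i<d}n_i$. The stable rank of $A$ is $\operatorname{sr}(A):=\|A\|_F^2/\|A\|^2$, and $\mathbf 1$ is the all-ones vector.

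The algorithm is plain subgradient descent, $x_{t+1}=x_t-\alpha v_t$, where $v_t$ is any element of the Clarke subdifferential $\partial f(x_t)$. We ask only that

$$0<\|x_0\|\le\|y\|\qquad\text{and}\qquad\angle(x_0,x_*)\le 2\pi/3. \tag{2}$$

A uniformly random direction meets the angle condition with probability at least $1-e^{-k/8}$, and one of $\pm x_0$ always does.

**Theorem 1.** *For every $B\ge1$ there is a constant $C$ with the following property. Let $A\in\mathbb C^{m\times n}$ be a fixed matrix with $\|A\|_F=1$ and $\|A\mathbf 1\|\le B$. Suppose*

$$s:=\min\{\operatorname{sr}(A),n_1,\dots,n_{d-1}\}\ \ge\ d^{C}k\log(eN/k).$$

*Then with probability at least $1-\exp(-s/d^C)$ over $G$, the following holds simultaneously for all $x_*\ne0$, all $\|\eta\|\le d^{-C}\|x_*\|$, all $0<\alpha\le1/C$, and all $x_0$ satisfying (2). For every $t\ge T:=d^C/\alpha$,*

$$\|x_t-x_*\|\le(1-\alpha/C)^{t-T}\|x_*\|+C\|\eta\|,\qquad \frac{\|G(x_t)-G(x_*)\|}{\|G(x_*)\|}\le4\,\frac{\|x_t-x_*\|}{\|x_*\|}.$$

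In this normalization $\|AG(x_*)\|$ is comparable to $\|x_*\|$, so the final relative error is at most a constant times the relative noise.

Distinct nonconstant rows of a Fourier matrix are orthogonal to each other and to $\mathbf 1$, and they have equal norms. Any $m$ of them therefore give $\operatorname{sr}(A)=m$ and $A\mathbf 1=0$.

**Corollary 1.** *Fix any $m$ distinct nonzero frequencies of the discrete Fourier transform, in any spatial dimension, and let $A$ be the corresponding normalized matrix. The conclusion of Theorem 1 holds once $m$ and the hidden widths are at least $d^Ck\log(eN/k)$, where $C$ is an absolute constant.*

At least $k$ measurements are needed for injectivity. For fixed depth, the corollary is thus optimal when the hidden widths are $O(k)$, and optimal up to $\log(eN/k)$ in general. The number of pixels $n$ may be arbitrarily large.

We next describe the ideas of the proof. There are two obstacles.

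First, the expected objective has no closed form, since the law of $|AG(x)|$ depends on all of $A$. We regard $g\mapsto|A\operatorname{relu}(g)|$ as a single activation function on $\mathbb R^n$. Its kernel is a power series with nonnegative coefficients, whatever $A$ is. A hidden ReLU layer makes all correlations nonnegative, and on that range the kernel is increasing. This positivity replaces the explicit formulas of the Gaussian theory.

Second, the Jacobian of $x\mapsto|AG(x)|$ is discontinuous. In [14], a discontinuous matrix is squeezed between Lipschitz ones in the semidefinite order. Here the activation pattern is followed by $A$, which destroys that order. Nor can we condition on the activation patterns and use fresh randomness in $A$, as in [11, 13], because $A$ has none. Lemma 3 overcomes this. It shows that the neurons that switch between two nearby inputs contribute little after multiplication by $A$, uniformly over the inputs and with no dependence on $n$. The Jacobian is then close to a difference quotient, which is Lipschitz in the weights and can be concentrated by standard means.

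**Discussion.** Theorem 1 is not specific to the Fourier matrix. Every matrix with orthogonal columns of equal norm satisfies its hypothesis with $B=1$ and $\operatorname{sr}(A)=n$. This covers oversampled Fourier transforms and tight short-time Fourier frames. A deterministic linear output layer, such as an orthonormal wavelet dictionary, can be absorbed into $A$. The theorem also needs neither growing hidden widths nor the sign-flipping step of [13, 16]. It does rely on random fully connected weights, and it makes no claim about trained convolutional networks. We have not optimized the power of $d$.

## 2 Proof Technique

We give a deterministic condition on the map

$$M(x):=|AG(x)|$$

that implies convergence, and then show that it holds with high probability. From now on $\|A\|_F=1$ and $\|A\mathbf 1\|\le B$. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line. We write $\hat x:=x/\|x\|$ and $\theta_{x,z}:=\angle(x,z)$, and $\mathcal B(x,r)$ is the closed ball of radius $r$ about $x$.

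Let $g,g'$ be standard Gaussian vectors in $\mathbb R^n$, jointly Gaussian with $\mathbb E[g'g^{\mathrm T}]=\rho I$. Define

$$K(\rho):=\mathbb E\big\langle|A\operatorname{relu}(g)|,|A\operatorname{relu}(g')|\big\rangle,\qquad\psi(\cos\theta):=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi}\quad(0\le\theta\le\pi).$$

The function $\psi$ is the kernel of one hidden layer. The kernel of the whole system is

$$\Phi(x,z):=\|x\|\|z\|\,\varphi(\theta_{x,z}),\qquad\varphi(\theta):=K\big(\psi^{\circ(d-1)}(\cos\theta)\big).$$

We need only the following facts about it, which are proved in Section 3.1.

**Lemma 1.** *The function $K$ is $1$-Lipschitz on $[-1,1]$. The function $\varphi$ is twice continuously differentiable, with $|\varphi|\le\varphi(0)\le C$, $|\varphi'(\theta)|\le|\sin\theta|$ and $|\varphi''|\le3$. Moreover, there is $b\in[d^{-C},1]$ such that*

$$\varphi(\theta)\ge c\ \text{ and }\ -\varphi'(\theta)\ge b\theta\ \text{ on }[0,2\pi/3],\qquad-\varphi'(\theta)\ge c\theta\ \text{ on }[0,1/d].$$

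**Definition 1.** Let $0<\varepsilon<1$ and $0<\delta\le\varepsilon/(2d)$. The map $M$ satisfies the **Kernel Distribution Condition (KDC)** with constants $(\varepsilon,\delta)$ if

- (a) for every unit vector $x$ there is $J_x\in\mathbb R^{m\times k}$ such that $z\mapsto M(z)-J_xz$ is $\varepsilon$-Lipschitz on $\mathcal B(x,\delta)$;
- (b) $|\langle M(x),M(z)\rangle-\Phi(x,z)|\le\varepsilon\delta^2\|x\|\|z\|$ for all nonzero $x,z$.

The KDC takes the place of the Measurement Distribution Condition of [14]. It controls all subgradients, both far from and near the solution. For $x\neq0$, write $\theta=\theta_{x,x_*}$ and $\hat x_*=\hat x\cos\theta+u_x\sin\theta$, where $u_x$ is a unit vector orthogonal to $x$. Set

$$\bar v_x:=\varphi(0)x-\|x_*\|\big(\varphi(\theta)\hat x-\varphi'(\theta)u_x\big).$$

When $\theta\in\{0,\pi\}$ we have $\varphi'(\theta)=0$, and the last term is omitted. The next lemma is proved in Section 3.2.

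**Lemma 2.** *Suppose $M$ satisfies the KDC with constants $(\varepsilon,\delta)$, where $\varepsilon\le c$. Let $x,x_*\neq0$ and $v\in\partial f(x)$.*

1. *We have $\|v-\bar v_x\|\le C\varepsilon(\|x\|+\|x_*\|)+C\|\eta\|$.*
2. *If $\|x-x_*\|\le\delta\|x_*\|/2$, there is a symmetric matrix $S$ with $cI\preceq S\preceq CI$ and $\|v-S(x-x_*)\|\le C\varepsilon\|x-x_*\|+C\|\eta\|$.*

We use the KDC at two scales. The coarse scale provides a basin of attraction, and the fine scale brings the iterates into it.

**Theorem 2 (Deterministic convergence guarantee).** *There are constants $\varepsilon_0,c_0>0$ with the following property. Suppose $M$ satisfies the KDC with constants $(\varepsilon_0,\delta_0)$ and also with constants $(\varepsilon_1,\delta_1)$, where $\varepsilon_1=c_0b\delta_0$. Let $x_*\ne0$, $\|\eta\|\le\varepsilon_1\|x_*\|$ and $0<\alpha\le c_0$, and let $x_0$ satisfy (2). Then for all $t\ge T:=C\log(1/\varepsilon_1)/(\alpha b)$,*

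$$\|x_t-x_*\|\le(1-c\alpha)^{t-T}\|x_*\|+C\|\eta\|.$$

*Proof.* By homogeneity, assume $\|x_*\|=1$. Put $a:=\varphi(0)$. By (b), $\|x_0\|\le\|y\|\le C$. Fix a constant $R$ that exceeds both this bound and $1+2/a$. We take $c_0$ small throughout.

Consider an iterate $x$ with $0<r:=\|x\|\le R$ and $\theta:=\theta_{x,x_*}\le2\pi/3$. By Lemma 2(1), the next iterate is

$$x^+=x'+\alpha e,\qquad x':=q\hat x+\alpha p\,u_x,\qquad\|e\|\le\xi:=C\varepsilon_1,$$

where $q:=(1-\alpha a)r+\alpha\varphi(\theta)\ge c\alpha$ and $p:=-\varphi'(\theta)\in[b\theta,\min(\theta,1)]$. Let $r^+:=\|x^+\|$ and $\theta^+:=\theta_{x^+,x_*}$. Then

$$(1-\alpha a)r+c\alpha\le r^+\le(1-\alpha a)r+\alpha(a+2)\le R. \tag{3}$$

The direction of $x'$ is that of $x$ turned toward $x_*$ by the angle $\omega:=\arctan(\alpha p/q)<\pi/2$. Hence

$$\theta^+\le|\theta-\omega|+2\alpha\xi/\|x'\|. \tag{4}$$

If $\theta\ge\pi/2$, then $p\ge b\ge2\xi$, so the last term of (4) is at most $\alpha p/\|x'\|=\sin\omega$, and $\theta^+\le\theta$. If $\theta\le\pi/2$, then $\theta^+\le\pi/2+C\xi\le2\pi/3$. Thus every iterate satisfies $0<r\le R$ and $\theta\le2\pi/3$.

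By (3), we have $r\ge c$ from time $C/\alpha$ onward. Then $c\le q\le C$, so $c\alpha b\theta\le\omega\le\theta$. We also have $|r^+-q|\le\alpha(p+\xi)$ and $q-1=(1-\alpha a)(r-1)+\alpha(\varphi(\theta)-a)$. Together with (4), these give

$$\theta^+\le(1-c\alpha b)\theta+C\alpha\xi,\qquad|r^+-1|\le(1-\alpha a)|r-1|+C\alpha(\theta+\xi).$$

Iterating the first inequality and then the second shows that, by time $T$, an iterate satisfies $\|x_t-x_*\|\le C\xi/b\le\delta_0/2$.

Inside $\mathcal B(x_*,\delta_0/2)$ we apply Lemma 2(2) at the coarse scale. Since $\|I-\alpha S\|\le1-c\alpha$, a small enough $\varepsilon_0$ gives

$$\|x_{t+1}-x_*\|\le(1-c\alpha)\|x_t-x_*\|+C\alpha\|\eta\|.$$

As $\|\eta\|\le c_0\delta_0$, the iterates stay in this ball. Summing the geometric series completes the proof. ∎

It remains to verify the condition.

**Proposition 1.** *Let $0<\varepsilon<1$, $\delta:=c(\varepsilon/d)^4$ and $\kappa\ge kd\log(eN/k)$. If $s\ge(d/\varepsilon)^C\kappa$, then with probability at least $1-e^{-2\kappa}$ the map $M$ satisfies the KDC with constants $(\varepsilon,\delta)$. On the same event, $\sqrt{2/n}\,G$ is $2$-Lipschitz and $\|\sqrt{2/n}\,G(x)\|\ge\|x\|/2$ for all $x$.*

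To prove Theorem 1, apply the proposition with $\varepsilon_0$ and with $\varepsilon_1$. Here $\delta_0=cd^{-4}$, so $\varepsilon_1\ge d^{-C}$. Since $d\ge2$, constant factors can be absorbed into powers of $d$. Both applications are therefore valid with $\kappa=s/d^{C'}$ for a constant $C'$, provided the constant in Theorem 1 is at least $C'+1$. Theorem 2 gives the first bound of Theorem 1, and the last sentence of the proposition gives the second.

## 3 Proofs

We now prove Lemmas 1 and 2 and Proposition 1. Write $t_+:=\max(t,0)$, applied entrywise to vectors. Recall that $v\in\partial f(x)$ means

$$\langle v,u\rangle\le\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tu)-f(z)}{t}\qquad\text{for all }u.$$

Gaussian concentration, nets, symmetrization and Dudley's bound are used as in [23].

### 3.1 Monotonicity of the kernel

We use Hermite expansions, as in the theory of compositional kernels [6].

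*Proof of Lemma 1.* Let $a_i$ be the rows of $A$, and let $\Psi_i(g):=|\sum_ja_{ij}\operatorname{relu}(g_j)|$. By Mehler's formula, $K(\rho)=\sum_{\ell\ge0}k_\ell\rho^\ell$, where $k_\ell\ge0$ is the total squared norm of the degree $\ell$ Hermite components of the $\Psi_i$. Since $\Psi_i$ is $\|a_i\|$-Lipschitz,

$$\sum_\ell k_\ell=\mathbb E\|A\operatorname{relu}(g)\|^2\le1+B^2,\qquad\sum_\ell\ell k_\ell=\sum_i\mathbb E\|\nabla\Psi_i\|^2\le1. \tag{5}$$

In particular, $K$ is $1$-Lipschitz. We claim that for some constant $c_1>0$,

$$\sum_{\ell\ge1}k_\ell=\sum_i\operatorname{Var}\Psi_i\ge c_1. \tag{6}$$

The rows with $|\sum_ja_{ij}|>2B\|a_i\|$ have total squared norm at most $1/4$. It therefore suffices to show $\operatorname{Var}|Z|\ge c$ for $Z=\sum_ja_j\operatorname{relu}(g_j)$, where $\|a\|=1$ and $|\sum_ja_j|\le2B$. Such a variable has bounded mean and subgaussian fluctuations, so $\mathbb E|Z|^6\le C$.

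Now $|Z|^2$ is a quadratic form in the independent variables $\operatorname{relu}(g_j)$. Its matrix $\operatorname{Re}(\bar aa^{\mathrm T})$ has trace one and rank at most two, so its squared Frobenius norm is at least $1/2$. Expand this form in products of the orthonormal polynomials for the law of $\operatorname{relu}(g_1)$, which has infinite support. The terms of total degree two have squared norm at least a constant times the squared Frobenius norm. Hence $\operatorname{Var}(|Z|^2)\ge c$. If $Z'$ is an independent copy, the Cauchy–Schwarz inequality gives

$$c\le\mathbb E\big(|Z|^2-|Z'|^2\big)^2\le\mathbb E\Big[\big||Z|-|Z'|\big|\,(|Z|+|Z'|)^3\Big]\le C\sqrt{\operatorname{Var}|Z|}.$$

This proves (6). By (5) and (6), the degrees $1\le\ell\le2/c_1$ carry weight at least $c_1/2$. Therefore

$$K(\rho)\ge c\quad\text{and}\quad K'(\rho)\ge c\qquad\text{for }\rho\in[1/10,1]. \tag{7}$$

The function $\psi(\rho)=2\,\mathbb E[\operatorname{relu}(g_1)\operatorname{relu}(g_1')]$ also has nonnegative Taylor coefficients. It satisfies $\psi(1)=1$ and $\psi'(\cos\theta)=1-\theta/\pi$. Hence $\varphi(\theta)=\sum_\ell p_\ell\cos^\ell\theta$ with $p_\ell\ge0$, $\sum p_\ell\le C$ and $\sum\ell p_\ell\le1$. The upper bounds in the lemma follow, since $|(\cos^\ell\theta)''|\le3\ell$.

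For the lower bounds, let $\theta_0:=\theta\le2\pi/3$ and $\cos\theta_{i+1}:=\psi(\cos\theta_i)$. Then

$$1-\cos\theta_{i+1}=1-\cos\theta_i-\frac1\pi\int_0^{\theta_i}t\sin t\,dt.$$

So the angles decrease, and $(1-\cos\theta_i)^{-1/2}$ grows by at least a constant at each step. This gives $\theta_i\le C/(i+1)$. Also $\cos\theta_{d-1}\ge\psi(-1/2)>1/10$, because $d\ge2$. By (7), $\varphi(\theta)\ge c$ and

$$-\varphi'(\theta)=K'(\cos\theta_{d-1})\sin\theta\prod_{i=0}^{d-2}\Big(1-\frac{\theta_i}\pi\Big)\ge c\,\theta\exp\Big(-\sum_{i=0}^{d-2}\theta_i\Big).$$

The sum is at most $\min(C\log d,\ d\theta)$, which gives both lower bounds on $-\varphi'$. ∎

### 3.2 Subgradients under the KDC

*Proof of Lemma 2.* Put $J_x:=J_{\hat x}$. By homogeneity, $M-J_x$ is $\varepsilon$-Lipschitz on $\mathcal B(x,\delta\|x\|)$. The definition of $\partial f$ then gives

$$\big\|v-J_x^{\mathrm T}(M(x)-y)\big\|\le\varepsilon\|M(x)-y\|. \tag{8}$$

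We first bound the singular values of $J_x$. Let $x,u$ be unit vectors and $z:=x+\delta u$, so that $\theta:=\theta_{x,z}\le1/d$. By (b),

$$\|M(z)-M(x)\|^2=\varphi(0)(\|z\|-1)^2+2\|z\|\big(\varphi(0)-\varphi(\theta)\big)+O(\varepsilon\delta^2).$$

We compare this with $\delta^2=(\|z\|-1)^2+2\|z\|(1-\cos\theta)$. By Lemma 1, $\varphi(0)-\varphi(\theta)$ is comparable to $\theta^2$, so $\|M(z)-M(x)\|$ is comparable to $\delta$. By (a),

$$\big\|J_xu-\delta^{-1}\big(M(x+\delta u)-M(x)\big)\big\|\le\varepsilon. \tag{9}$$

It follows that $S:=J_x^{\mathrm T}J_x$ satisfies $cI\preceq S\preceq CI$.

In the setting of part 2 we have $x_*\in\mathcal B(x,\delta\|x\|)$. Thus $\|M(x)-M(x_*)-J_x(x-x_*)\|\le\varepsilon\|x-x_*\|$. Substituting into (8) proves part 2.

For part 1, let $x,z,u$ be unit vectors. The eigenvalues of the Hessian of $\Phi(\cdot,z)$ at a unit vector lie among $0$, $\varphi+\varphi''$ and $\varphi+\varphi'\cot\theta$, which are bounded by Lemma 1. Hence (9) and (b) give

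$$\langle J_xu,M(z)\rangle=\frac{\Phi(x+\delta u,z)-\Phi(x,z)}\delta+O(\varepsilon)=\langle\nabla_1\Phi(x,z),u\rangle+O(\varepsilon),$$

where $\nabla_1$ is the gradient in the first argument. By homogeneity, $\|J_x^{\mathrm T}M(z)-\nabla_1\Phi(x,z)\|\le C\varepsilon\|z\|$ for all nonzero $x,z$. Since $\bar v_x=\nabla_1\Phi(x,x)-\nabla_1\Phi(x,x_*)$, part 1 follows from (8). ∎

### 3.3 Deterministic matrices satisfy the KDC

We begin with the concentration inequality behind Proposition 1. In it, the VC dimension multiplies $\|A\|^2=1/\operatorname{sr}(A)$, and the remaining term is small when the sets are small.

**Lemma 3.** *Let $w_1,\dots,w_n$ be independent standard Gaussian vectors, and let $\tau$ be a fixed unit vector. Let $\mathcal C$ be a countable class of sets with VC dimension at most $\nu$, where $\nu\ge1$. Suppose each set has Gaussian measure at most $\mu^2$, where $0<\mu\le1$. Then with probability at least $1-e^{-t}$,*

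$$\sup_{S\in\mathcal C}\Big\|A\big(\mathbb 1_S(w_j)\langle w_j,\tau\rangle\big)_{j\le n}\Big\|^2\le C\mu+\frac{C\|A\|^2}{\mu}\Big(\frac\nu\mu+t\Big).$$

We use Talagrand's inequality in the following form, which is a consequence of [19, Theorem 1.1]. Let $U$ be the supremum of a countable family of sums $\sum_jf_j(w_j)$, whose terms are centered and lie in $[-1,1]$. If each sum has variance at most $V$, then

$$\log\mathbb Ee^{2U}\le C(\mathbb EU+V). \tag{10}$$

*Proof of Lemma 3.* Put $\zeta_j:=\langle w_j,\tau\rangle$, and let $X_S\in\mathbb R^n$ be the centered version of $(\mathbb 1_S(w_j)\zeta_j)_j$. The mean removed is a multiple of $\mathbf 1$ with coefficient at most $\mu$ in modulus, so its image under $A$ has norm at most $B\mu$. It remains to bound $\sup_S\|AX_S\|$. We treat the real and imaginary parts of $A$ separately. Let $A'$ be either one, so that $\|A'\|_F\le1$ and $\|A'\|\le\|A\|$.

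First fix $\beta\in\mathbb R^n$ and consider $U_\beta:=\sup_S\langle\beta,X_S\rangle$. Write $\beta_j\zeta_j=p_j+e_j$, where $p_j$ is $\beta_j\zeta_j$ clipped to $[-1/2,1/2]$. Then

$$U_\beta\le U+\sum_j\big(|e_j|+\mathbb E|e_j|\big),\qquad U:=\sup_S\sum_j\big(\mathbb 1_S(w_j)p_j-\mathbb E[\mathbb 1_S(w_j)p_j]\big).$$

Each sum in $U$ has variance at most $\sum_j\beta_j^2\,\mathbb E[\mathbb 1_S(w_j)\zeta_j^2]\le\sqrt3\,\mu\|\beta\|^2$. To bound $\mathbb EU$, symmetrize and condition on the $w_j$. A class of VC dimension $\nu$ has covering numbers at most $(2/r)^{C\nu}$ at scale $r\le1$ in $L^2$ of any probability measure. Apply this to the measure with weights proportional to $p_j^2$. Dudley's bound gives

$$\mathbb EU\le C\sqrt\nu\,\mathbb E\|p\|\le C\sqrt\nu\,\|\beta\|\le C\big(\nu/\mu+\mu\|\beta\|^2\big).$$

For the excess $|e_j|=(|\beta_j\zeta_j|-1/2)_+$, we have

$$2\,\mathbb E|e_j|\le\log\mathbb Ee^{2|e_j|}\le C\min(\beta_j^2,\beta_j^4).$$

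When $|\beta_j|\ge1$, this follows from $\mathbb Ee^{2|\beta_j\zeta_j|}\le2e^{2\beta_j^2}$. When $|\beta_j|\le1$, it follows from $e^{2(|u|-1/2)_+}\le1+16u^4e^{2|u|}$. Combining these bounds with (10) and the Cauchy–Schwarz inequality yields

$$\log\mathbb Ee^{U_\beta}\le C\nu/\mu+CF(\beta)^2,\qquad F(\beta)^2:=\mu\|\beta\|^2+\sum_j\min(\beta_j^2,\beta_j^4). \tag{11}$$

We pass from linear functionals to the norm by Gaussian averaging, a device used for a single random vector in [15]. Let $g\sim\mathcal N(0,I_m)$ be independent of the $w_j$. Set $\lambda^2:=c_2\mu/\|A\|^2$ for a small constant $c_2$, and let $\beta:=\lambda A'^{\mathrm T}g$. For every $S$,

$$\exp\big(\lambda^2\|A'X_S\|^2/2\big)=\mathbb E_g\exp\langle\beta,X_S\rangle\le\mathbb E_ge^{U_\beta}. \tag{12}$$

The function $F$ is $3$-Lipschitz, so $F(\beta)$ is a $3\sqrt{c_2}$-Lipschitz function of $g$. The columns of $A'$ have norm at most $\|A\|$, and their squared norms sum to at most one. Hence

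$$\mathbb E_gF(\beta)^2\le\mu\lambda^2+3\lambda^4\|A\|^2\le4\mu\lambda^2.$$

If $c_2$ is small relative to the constant in (11), Gaussian concentration gives $\mathbb E_ge^{CF(\beta)^2}\le2e^{8C\mu\lambda^2}$. By (11) and (12),

$$\mathbb E\exp\Big(\frac{\lambda^2}2\sup_S\|A'X_S\|^2\Big)\le2\exp\big(C\nu/\mu+C\mu\lambda^2\big).$$

Markov's inequality completes the proof. ∎

For the hidden layers we use a theorem of Daskalakis, Rohatgi and Zampetakis [7, Theorem 3.2], as quoted in [14, Lemma 2] and rescaled. For nonzero $h,h'$ at angle $\theta$, let

$$Q_{h,h'}:=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi\,\Sigma_{h,h'},$$

where $\Sigma_{h,h'}$ exchanges $\hat h$ and $\hat h'$ and vanishes on the orthogonal complement of their span. Note that $\|Q_{h,h'}-I\|\le\theta$ and $\langle Q_{h,h'}h,h'\rangle=\|h\|\|h'\|\psi(\cos\theta)$.

**Lemma 4 ([7]).** *Let $0<\gamma\le1/2$, let $V\in\mathbb R^{p\times r}$ have i.i.d. $\mathcal N(0,2/p)$ entries, and let $D_h:=\operatorname{diag}(\mathbb 1_{\{Vh>0\}})$. If $p\ge C\gamma^{-2}\log(1/\gamma)\,r$, then with probability at least $1-2e^{-c\gamma^2p}-pe^{-r/8}$,*

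$$\|V^{\mathrm T}D_hD_{h'}V-Q_{h,h'}\|\le\gamma\qquad\text{for all }h,h'\ne0.$$

#### 3.3.1 Proof of Proposition 1

Put $\gamma:=c_3\varepsilon\delta^2/d$ for a small constant $c_3$. By hypothesis, we may assume $s\ge C\gamma^{-4}\kappa$ with $C$ large. The proof has four steps. Each fails with probability at most $e^{-3\kappa}$, and $4e^{-3\kappa}\le e^{-2\kappa}$ because $\kappa\ge2$.

**Step 1: The hidden layers.** We count linear pieces as in [11], and use Lemma 4 only on the range of the preceding layers, as in [5].

Let $H_i$ be the first $i$ layers. Define $\Lambda_{0,x}:=I$ and

$$\Lambda_{i,x}:=D_{i,x}W_i\Lambda_{i-1,x},\qquad D_{i,x}:=\operatorname{diag}(\mathbb 1_{\{W_iH_{i-1}(x)>0\}}).$$

Then $H_i(x)=\Lambda_{i,x}x$, and $\Lambda_{i,x}$ is the Jacobian of $H_i$ almost everywhere. By the Sauer–Shelah lemma, $\Lambda_{i,x}$ takes at most $\prod_{j\le i}(en_j/k)^k\le e^\kappa$ values. Hence there are at most $e^{2\kappa}$ subspaces of the form

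$$E=\operatorname{range}\Lambda_{i,x}+\operatorname{range}\Lambda_{i,z},$$

each of dimension at most $2k$. Call this family $\mathcal E_i$.

Condition on the first $i-1$ layers and fix $E\in\mathcal E_{i-1}$. In an orthonormal basis of $E$, the restriction of $W_i$ is a Gaussian matrix. Pad it with independent columns until it has $r:=\lfloor c\gamma^3n_i\rfloor$ columns. Since $r\ge C\kappa/\gamma$ and $n_i\le r^4$, Lemma 4 fails with probability at most $e^{-6\kappa}$. By a union bound, its conclusion holds on every such $E$ in every layer. We include $\sqrt{2/n}\,W$ as layer $d$, which is allowed because $n\ge\operatorname{sr}(A)\ge s$.

Taking $h=h'$ and using induction, we obtain for $x\ne0$

$$(1-\gamma)^i\|u\|^2\le\|\Lambda_{i,x}u\|^2\le(1+\gamma)^i\|u\|^2. \tag{13}$$

So $H_i$ is $2$-Lipschitz and $\|H_i(x)\|\ge\|x\|/2$. For $i=d$, this is the last assertion of the proposition.

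Each layer changes the cosine of the angle between two inputs by the $1$-Lipschitz map $\psi$, up to an error $3\gamma$. Therefore

$$\big|\cos\angle(H(x),H(z))-\psi^{\circ(d-1)}(\cos\theta_{x,z})\big|\le3d\gamma. \tag{14}$$

Finally, let $\|x\|=1$ and $z\in\mathcal B(x,\delta)$. Then $\angle(H_i(x),H_i(z))<7\delta$ for all $i$. Expanding the square and applying Lemma 4 to each term gives $\|(D_{i,x}-D_{i,z})W_i\Lambda_{i-1,z}\|^2\le C(\gamma+\delta)\le C\delta$. It follows that

$$\|\Lambda_{i,x}-\Lambda_{i,z}\|\le\sqrt{1+\gamma}\,\|\Lambda_{i-1,x}-\Lambda_{i-1,z}\|+C\sqrt\delta.$$

Writing $\Lambda_x:=\Lambda_{d-1,x}$, we conclude that

$$\|\Lambda_x-\Lambda_z\|\le Cd\sqrt\delta. \tag{15}$$

In the remaining steps we fix hidden layers with these properties. Only $W$, with rows $w_j$, is random, and we do not condition on any event involving it.

**Step 2: Passing the last layer through $A$.** Let $D_h:=\operatorname{diag}(\mathbb 1_{\{Wh>0\}})$. The map $Z(x):=AG(x)$ has Jacobian

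$$P_x:=AD_{H(x)}W\Lambda_x$$

almost everywhere. We regard $P_x$ as an operator on real vectors. Fix $E\in\mathcal E_{d-1}$ and apply Lemma 3 to two classes, indexed by nonzero $h,h'\in E$:

- the half-spaces $\{w:\langle w,h\rangle>0\}$, with $\mu=1$;
- the wedges $\{w:\langle w,h\rangle>0\ge\langle w,h'\rangle\}$ with $\angle(h,h')<7\delta$, with $\mu=2\sqrt\delta$.

Both classes have VC dimension $O(k)$. We may restrict $h,h'$ to a countable dense subset of $E$. Indeed, the projections of the $w_j$ onto $E$ are almost surely in general position, so every activation pattern $D_h$ also occurs on an open set arbitrarily near $h$.

Take $t=C\kappa$. Apply a union bound over $E$, and over $\tau$ in a $1/2$-net of the unit sphere of $E$ with at most $5^{2k}$ points. Since $\kappa\|A\|^2\le\gamma^4\le\mu^3$, the bound in Lemma 3 is at most $C\mu$. The vector in that lemma is linear in $\tau$, and $D_h-D_{h'}$ is a difference of two wedge indicators. Thus, for all these $E,h,h'$,

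$$\|AD_hW|_E\|\le C,\qquad\|A(D_h-D_{h'})W|_E\|\le C\delta^{1/4}.$$

Now write $P_x-P_z=A(D_{H(x)}-D_{H(z)})W\Lambda_x+AD_{H(z)}W(\Lambda_x-\Lambda_z)$. By (13) and (15), for all unit $x$ and all $z\in\mathcal B(x,\delta)$,

$$\|P_x\|\le C,\qquad\|P_x-P_z\|\le\Delta:=Cd\delta^{1/4}. \tag{16}$$

In particular, $Z$ and $M$ are $C$-Lipschitz.

**Step 3: Passing through the modulus.** The phase of $Z_i(x)$ is unstable where $|Z_i(x)|$ is small. We show that such coordinates carry little of the Jacobian. Put $\sigma:=\sqrt\delta\le1/8$, and for unit vectors $x,u$ let

$$R(x,u):=\big\|\big(|P_xu|-|Z(x)|/\sigma\big)_+\big\|.$$

We claim that with the required probability,

$$R(x,u)\le C\Delta\qquad\text{for all unit }x,u. \tag{17}$$

First fix $x$ and $u$. Let $h:=H(x)$ and write $\Lambda_xu=\lambda h+\tau$ with $\tau\perp h$. Then $|\lambda|\le4$ and $\|\tau\|\le2$. Let $I:=\{j:\langle w_j,h\rangle>0\}$. For each row $i$,

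$$Z_i(x)=\sum_{j\in I}a_{ij}\langle w_j,h\rangle,\qquad(P_xu)_i=\lambda Z_i(x)+Y_i,\qquad Y_i:=\sum_{j\in I}a_{ij}\langle w_j,\tau\rangle.$$

The $i$-th coordinate of the vector defining $R$ is therefore at most $|Y_i|\,\mathbb 1_{\{|Z_i(x)|\le2\sigma|Y_i|\}}$.

Condition on $I$ and put $s_i^2:=\sum_{j\in I}|a_{ij}|^2$. If $s_i=0$, the coordinate vanishes. Otherwise, $Y_i$ and $Z_i(x)$ are independent, and either the real or the imaginary part of $Z_i(x)$ has variance at least $cs_i^2$. That part is a linear combination of independent half-normal variables, so it is log-concave and its density is at most $C/s_i$. The conditional second moment of the coordinate is thus at most $C\sigma\,\mathbb E[|Y_i|^3\mid I]/s_i\le C\sigma\|a_i\|^2$. Summing over the rows gives

$$\mathbb ER(x,u)^2\le C\sigma. \tag{18}$$

The variable $R$ is discontinuous in $W$. Define $\widetilde R$ by replacing $P_xu$ with $(Z(x+\delta u)-Z(x))/\delta$. Then $\widetilde R$ is a $(C\|A\|/\delta)$-Lipschitz function of $W$ in the Frobenius norm, and $|R-\widetilde R|\le\Delta$ on the event (16). That event has probability greater than $7/8$. By (18) and Markov's inequality, a median of $\widetilde R$ is at most $\Delta+C\sqrt\sigma\le C\Delta$. By Gaussian concentration, $\widetilde R$ exceeds this median by $\delta$ with probability at most $\exp(-c\delta^4s)$.

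A union bound over a $\delta$-net of at most $(3/\delta)^{2k}$ pairs $(x,u)$ proves (17) on the net. By (16), moving from an arbitrary pair to the net changes $R$ by at most $\Delta+C\delta+C\delta/\sigma$. This proves (17).

Let $\phi(z)\in\mathbb C^m$ be the vector of phases of $Z(z)$, with the phase of zero taken to be one. At almost every $z$, the Jacobian of $M$ is

$$J_zu:=\operatorname{Re}\big(\overline{\phi(z)}\odot P_zu\big),$$

where $\odot$ is the entrywise product. This includes the coordinates with $Z_i(z)=0$, because the derivative of $Z_i$ vanishes almost everywhere on its zero set.

We have $|Z_i(x)|\,|\phi_i(x)-\phi_i(z)|\le2|Z_i(x)-Z_i(z)|$, and hence

$$|\phi_i(x)-\phi_i(z)|\,|(P_xu)_i|\le2\Big(|(P_xu)_i|-\frac{|Z_i(x)|}\sigma\Big)_++\frac2\sigma|Z_i(x)-Z_i(z)|.$$

For unit $x,u$ and $z\in\mathcal B(x,\delta)$, we conclude that

$$\|(J_x-J_z)u\|\le\Delta+2R(x,u)+C\delta/\sigma\le Cd\delta^{1/4}\le\varepsilon,$$

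provided the constant in the definition of $\delta$ is small. So the Lipschitz map $M-J_x$ has derivative of norm at most $\varepsilon$ almost everywhere on $\mathcal B(x,\delta)$. This is part (a) of the KDC.

**Step 4: Inner products.** Fix unit vectors $x,z$. The two variables $\|M(x)\pm M(z)\|$ are $4\|A\|$-Lipschitz functions of $W$, and their second moments are bounded by (5). By Gaussian concentration and polarization, with probability at least $1-4\exp(-c\gamma^2s)$ the inner product $\langle M(x),M(z)\rangle$ is within $C\gamma$ of its mean

$$\|H(x)\|\,\|H(z)\|\,K\big(\cos\angle(H(x),H(z))\big).$$

By (13), (14) and Lemma 1, this mean is within $Cd\gamma$ of $\Phi(x,z)$. Take a union bound over a $\gamma$-net of at most $(3/\gamma)^{2k}$ pairs. Since $M$ and $\Phi$ are $C$-Lipschitz on unit vectors, we obtain

$$|\langle M(x),M(z)\rangle-\Phi(x,z)|\le Cd\gamma\le\varepsilon\delta^2$$

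for all unit $x,z$, provided $c_3$ is small. Part (b) follows by homogeneity. ∎
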